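\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{center}
{\bf\LARGE Minimax rates for learning sparse Ising distributions\\[4pt]
from a single trajectory}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Consider an Ising model on $d$ spins, with bounded degree and bounded couplings, observed through one trajectory of its Glauber dynamics in which each spin is updated about $T$ times. It is known that the couplings can be learned from such data without waiting for the chain to mix. In this paper we determine how long one must watch in order to learn the \emph{distribution}. When the bounds on the degree and the couplings are sufficiently large constants, the minimax total variation error is of order $\min\{1,d/\sqrt T\}$, with no logarithmic gap, for all $T$ up to an exponential in $d$. Accuracy $\varepsilon$ therefore takes $\Theta(d^2/\varepsilon^2)$ updates per spin, although $O(d\log d/\varepsilon^2)$ independent samples suffice. The lower bound holds even for estimating pairwise correlations. More generally, if the edges lie in a known candidate graph of degree $D$, the worst-case rate is $\sqrt{dD/T}$, so every candidate edge must be paid for even if few are present. The upper bound is attained in polynomial time, at every fixed temperature and from any initial state.
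\end{abstract}

\section{Introduction}\label{sec:intro}

Data on interacting units, such as neurons, magnetic spins or members of a social network, usually come from watching one system evolve. A standard model for the equilibrium of such a system is the Ising distribution
\begin{equation}\label{eq:ising}
\mu_J(x)\propto\exp\big(\tfrac12x^\top Jx\big),\qquad x\in\{\pm1\}^d,
\end{equation}
and a standard model for its evolution is the Glauber dynamics, in which each spin is redrawn from its conditional law at unit rate. There are two estimation tasks: (i) recovering the sparse interaction matrix $J$; and (ii) recovering $\mu_J$ in total variation, which is what is needed to predict the probabilities of events at equilibrium.

Prior work on trajectories has concentrated on task (i). Bresler, Gamarnik and Shah~\cite{BGS} recover a bounded-degree graph in observation time $O(\log d)$ with no mixing assumption. Later papers treat parameter estimation~\cite{DLVM,GM}, higher-order interactions and weaker observations~\cite{GMM1,GMM2}, and Gaussian models~\cite{SWMM,TD}. Parameters can also be learned from metastable samples~\cite{JLMV}. For task (i), then, one unit of time is broadly as useful as one independent sample, and it is sometimes easier to exploit computationally~\cite{GMM1}.

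Task (ii) has been studied with independent samples. Devroye, Mehrabian and Reddad~\cite{DMR} show that $O(d/\varepsilon^2)$ samples suffice on a known bounded-degree graph, and $O(d\log d/\varepsilon^2)$ on an unknown one. Daskalakis, Kandiros and Yao~\cite{DKY} study polynomial-time estimators. For a trajectory, the available route is to estimate every coupling to accuracy $\varepsilon/d$. Even with an entrywise error of order $\sqrt{\log d/T}$, this requires $T$ of order $d^2\log d/\varepsilon^2$, whereas counting parameters only shows that $T\gtrsim d/\varepsilon^2$ is necessary. This leaves open whether a trajectory is as useful as independent samples for task (ii). We close the gap and show that it is not.

\subsection{Our contributions}

To our knowledge, these are the first matching bounds for learning an Ising model in total variation from its dynamics.

\begin{itemize}
\item Our main contribution is a lower bound (Theorem~\ref{thm:lower}). From a stationary trajectory of a bounded-degree model with unknown graph, every estimator has worst-case error of order at least
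\[
\min\{1,\;d/\sqrt T\}.
\]
The bound is information-theoretic. It already holds for the largest error in a pairwise correlation, which $n$ independent samples would reduce to $O(\sqrt{\log d/n})$.
\item We give a polynomial-time estimator that attains this rate in total variation from any initial state (Theorem~\ref{thm:upper}). It recovers the weights of phases that the trajectory never visits.
\item We determine the value of prior knowledge about the graph. With $D$ candidate neighbors per spin, the rate is $\sqrt{dD/T}$. Not knowing the graph thus costs a factor $d$ in observation time, compared with at most $\log d$ in the number of independent samples.
\item The lower bound hides a random matching of weak edges. In the phase that the chain occupies, these edges have no effect on average. In other phases their effects add up and change the weight of the phase. We show that the matching is undetectable by bounding a $\chi^2$ divergence between path laws through the top eigenvalue of a perturbed generator.
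\end{itemize}

Several tools come from earlier work. The lower bound is a dynamical counterpart of the fact that sparsity $s$ does not help in estimating the sum of $p$ Gaussian means once $s\ge\sqrt p$~\cite{CCT}. Second moment bounds for planted matchings appear in~\cite{ABDL}. We analyze a single phase through polymer dynamics and their comparison with restricted Glauber dynamics~\cite{FFG,CGGPSV}, and we perturb eigenvalues as in~\cite{Lezaud}. The first stage of our estimator is node-wise penalized likelihood, analyzed by a basic inequality and coordinatewise martingale concentration as for auto-regressive networks in~\cite{HRW,ZR}. The second stage is the decorrelation method of Deshpande, Mackey, Syrgkanis and Taddy~\cite{DMST}, which we run with increasing step sizes to avoid a logarithmic loss.

Section~\ref{sec:prelim} collects facts on Markov chains and expanders. Section~\ref{sec:model} defines the model and the estimator, and Section~\ref{sec:main} states the theorems and three special cases. Section~\ref{sec:proof} proves the lower bound. The appendix contains the proof of the upper bound and the remaining technical steps.

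\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean norm or the operator norm, and $\|\cdot\|_{\max}$ for the largest absolute entry.

\subsection{Glauber dynamics and spectral gaps}

Let $\mu$ be a probability measure on $\{\pm1\}^V$, possibly without full support. In the \emph{Glauber dynamics} for $\mu$, each site $v$ has an independent Poisson clock of rate one. When it rings, $x_v$ is redrawn from $\mu(\cdot\mid x_{-v})$. We call this an \emph{update}, whether or not the spin changes. Write $\E_v$ and $\Var_v$ for the mean and variance given $x_{-v}$. The dynamics is reversible, with Dirichlet form
\[
\mathcal E_\mu(f)=\sum_{v\in V}\E_\mu\Var_v f .
\]
We use two standard facts.
\begin{itemize}
\item[(F1)] If $\mu/2\le\mu'\le2\mu$, then $\Var_{\mu'}f$ is within a factor $2$ of $\Var_\mu f$, and $\mathcal E_{\mu'}(f)$ is within a factor $2$ of $\mathcal E_\mu(f)$. Indeed, $\Var_\mu f$ and $\E_\mu\Var_vf$ are infima of $\E_\mu(f-h)^2$, over constants $h$ and over functions $h$ of $x_{-v}$ respectively.
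\item[(F2)] Suppose that two copies of a finite reversible chain, started at any $x,x'$, can be coupled so that $\E\rho(X_t,X_t')\le e^{-at}\rho(x,x')$ for a metric $\rho$. Then the semigroup multiplies $\rho$-Lipschitz constants by at most $e^{-at}$. Applying this to eigenfunctions shows that the spectral gap is at least $a$.
\end{itemize}

\subsection{Expanders}

Fix $k=400$. By Friedman's theorem~\cite{Friedman}, for every sufficiently large $m$ there is a simple $k$-regular graph $H$ on $[m]$ whose second adjacency eigenvalue is at most $2\sqrt{k-1}+1\le k/8$. Evaluating the adjacency form on the indicator of a set $S$ shows that the subgraph induced by $S$ has average degree at most $k(|S|/m+1/8)$. Writing $\partial S$ for the set of edges leaving $S$, we obtain:
\begin{itemize}
\item[(H1)] If $|S|\le m/2$, then $|\partial S|\ge3k|S|/8$.
\item[(H2)] If $1\le|S|\le m/8$, then some vertex of $S$ has at most $k/4$ neighbors in $S$.
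\end{itemize}
In any graph of maximum degree $k$, a given vertex lies in at most $(ek)^s$ connected vertex sets of size $s$ (see, e.g.,~\cite{BCKL}).

\section{Model and estimator}\label{sec:model}

\subsection{Sparse Ising model observed through its dynamics}

The matrix $J$ in~\eqref{eq:ising} is symmetric with zero diagonal. We observe the Glauber dynamics for $\mu_J$ on $[0,T]$. As in~\cite{BGS,GM}, the data consist of the initial state and the time, site and outcome of every update. Let $\Gamma_J=\E_{\mu_J}[xx^\top]$ be the matrix of pairwise correlations.

The learner is given a \emph{candidate graph} $G$ on $[d]$, of maximum degree at most $D$, where $1\le D\le d-1$. It is promised that $J_{ij}=0$ unless $ij$ is an edge of $G$. The complete graph represents no prior knowledge. We write $G(i)$ for the candidate neighbors of $i$ and regard the row $J_i$ as a vector indexed by $G(i)$.

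At the $t$-th update of site $i$, let $Z_{i,t}\in\{\pm1\}^{G(i)}$ be the current spins on $G(i)$, and let $Y_{i,t}$ be the new spin at $i$. Given everything that precedes this outcome, $Y_{i,t}$ has mean $\tanh\ip{J_i}{Z_{i,t}}$.

\subsection{Penalized and decorrelated estimator}\label{sec:est}

Put $N=\lfloor T/4\rfloor$ and $\ell=\sqrt{\log N/N}$. The estimator uses a bound $\lambda$ on $\max_i\|J_i\|_1$ and two constants $K,C_0$ specified in Section~\ref{sec:thms}. If $N<C_0dD$, or if some site has fewer than $2N$ updates, it returns $\hat J=0$. Otherwise it treats each site $i$ with $G(i)\ne\emptyset$ in two stages. We drop the index $i$ from $Z$ and $Y$.

The first stage finds a \emph{pilot} $\tilde J_i$ that minimizes, to within an additive error $\ell^2$, the convex function
\begin{equation}\label{eq:pilot}
\frac1N\sum_{t=1}^N\big(\log\cosh\ip a{Z_t}-Y_t\ip a{Z_t}\big)+16\ell\|a\|_1
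\qquad\text{over }\|a\|_1\le\lambda .
\end{equation}

The second stage divides the updates after the $N$-th into consecutive epochs of lengths $n_p=\lfloor N2^{-p}\rfloor$, for $p=1,\dots,P$, where $P=\lfloor\frac12\log_2N\rfloor$. In epoch $p$ the step size is $\eta_t=K/n_p$. Starting from $M_N=I$, set
\begin{equation}\label{eq:weights}
W_t=\eta_tM_{t-1}Z_t,\qquad M_t=M_{t-1}-W_tZ_t^\top .
\end{equation}
If $\|M_t\|>2^{-p}$ at the end of epoch $p$, all later step sizes are replaced by zero. With $\tilde h_t=\ip{\tilde J_i}{Z_t}$, define
\begin{equation}\label{eq:onestep}
\bar J_i=\tilde J_i+\sum_{t>N}W_t\cosh^2(\tilde h_t)\,(Y_t-\tanh\tilde h_t),
\end{equation}
where the sum runs over the $P$ epochs. The output is $\hat J_{ij}=(\bar J_{ij}+\bar J_{ji})/2$ on the edges of $G$, and zero elsewhere.

The procedure consists of $d$ convex programs and elementary matrix operations, so it runs in time polynomial in $d$ and $T$. The matrix $\hat J$ is in general not sparse.

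\section{Main results}\label{sec:main}

\subsection{Assumptions}

\begin{assumption}[Sparsity]\label{as:sparse}
$J$ is supported on $G$, and each row has at most $\Delta$ nonzero entries.
\end{assumption}

\begin{assumption}[Bounded width]\label{as:width}
$\|J_i\|_1\le\lambda$ for every $i$.
\end{assumption}

Let $\mathcal J(G,\Delta,\lambda)$ be the set of matrices satisfying both assumptions.

\medskip
\noindent{\it Remark.} We regard $\Delta$ and $\lambda$ as known constants. Since $\lambda$ may be large, the mixing time may be exponential in $d$. As is usual in distribution learning~\cite{DMR,DKY}, nonzero couplings may be arbitrarily small.

\subsection{Main theorems}\label{sec:thms}

\begin{theorem}\label{thm:lower}
There are absolute constants $\Delta_0,\lambda_0,d_0,c>0$ with the following property. Let $d\ge d_0$, $\Delta_0\le D\le d-1$ and $0<T\le e^{cd}$. Then there is a graph $G$ of maximum degree at most $D$ such that, for every estimator $\hat\Gamma$ based on a stationary trajectory of length $T$,
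\[
\sup_{J\in\mathcal J(G,\Delta_0,\lambda_0)}
\PP_J\Big(\|\hat\Gamma-\Gamma_J\|_{\max}\ge2c\min\big\{1,\sqrt{dD/T}\big\}\Big)\ge0.9 .
\]
Consequently, for every estimator $\hat\mu$ of the distribution, there is a $J$ in this class for which $\TV(\hat\mu,\mu_J)\ge c\min\{1,\sqrt{dD/T}\}$ with probability at least $0.9$.
\end{theorem}

\noindent{\bf Tuning parameters:} For the upper bound we take $K=6\kappa^{-3}$, where $\kappa=\kappa(\Delta,\lambda)$ is the constant of Lemma~\ref{lem:smallball}, and we take $C_0=C_0(\Delta,\lambda)$ sufficiently large.

\begin{theorem}\label{thm:upper}
For all $\Delta$ and $\lambda$ there is a constant $C$ with the following property. Let $G$ have maximum degree at most $D$, let $J\in\mathcal J(G,\Delta,\lambda)$, and let $T\ge d\log^2d$. From any initial state, the estimator of Section~\ref{sec:est} satisfies
\[
\E\,\TV(\mu_{\hat J},\mu_J)\le C\sqrt{dD/T}.
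\]
\end{theorem}

\begin{itemize}
\item The model has $O(d)$ nonzero parameters, but the rate is governed by the number $dD$ of candidate parameters.
\item Theorem~\ref{thm:lower} allows improper estimators and unlimited computation. It remains true if only the spin flips are observed, since that is less information. Theorem~\ref{thm:upper} uses all updates.
\item Our constants $\Delta_0$ and $\lambda_0$ are large. Corollary~\ref{cor:weak} shows that some lower bound on $\lambda$ is necessary. We do not locate the exact temperature at which the rate changes.
\end{itemize}

\subsection{Examples}\label{sec:examples}

We begin with the case in which nothing is known about the graph.

\begin{corollary}\label{cor:unknown}
Let $G$ be complete, and fix $\Delta\ge\Delta_0$ and $\lambda\ge\lambda_0$. For $d\ge d_0$ and a stationary trajectory of length $T\le e^{cd}$,
\[
\inf_{\hat\mu}\ \sup_{J\in\mathcal J(G,\Delta,\lambda)}\E\,\TV(\hat\mu,\mu_J)\asymp\min\{1,d/\sqrt T\}.
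\]
\end{corollary}

Next, suppose that the graph is known. Then a trajectory achieves the rate of~\cite{DMR} for independent samples.

\begin{corollary}\label{cor:known}
If $G$ has maximum degree at most $\Delta$ and $T\ge d\log^2d$, then $\E\,\TV(\mu_{\hat J},\mu_J)\le C(\Delta,\lambda)\sqrt{d/T}$ for all $J\in\mathcal J(G,\Delta,\lambda)$.
\end{corollary}

Finally, an unknown graph costs only a logarithm when the couplings are weak.

\begin{corollary}\label{cor:weak}
If $G$ is complete, $\lambda<1$ and $T\ge2$, then a polynomial-time estimator has expected total variation error at most $C(\Delta,\lambda)\sqrt{d\log T/T}$ over $\mathcal J(G,\Delta,\lambda)$.
\end{corollary}

The polynomial loss in Corollary~\ref{cor:unknown} therefore requires both an unknown graph and strong couplings.

\section{Proof for the lower bound (Theorem~\ref{thm:lower})}\label{sec:proof}

We construct a null model and a family of alternatives that differ from it in one pairwise correlation. We then show that a trajectory confined to one phase cannot distinguish the null from a random alternative. In this section $C$ denotes absolute constants, $\alpha>0$ is a sufficiently small absolute constant on which they do not depend, and $d$ is sufficiently large.

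\subsection{Establishing the family of models}

Recall that $k=400$. Put $q=(ek)^{-32k}$, and define $\beta$ by $ek\,e^{-3\beta k/4}=q$. Take $\Delta_0=k+2$ and $\lambda_0=k\beta+1$. Set
\[
m_0=\lfloor d/8000\rfloor,\qquad b=\min\{\lfloor(D-k)/2\rfloor,\,m_0\},\qquad m=b\lfloor m_0/b\rfloor,
\]
so that $m\asymp d$ and $b\asymp D$. We may assume $T\ge mb$, because a lower bound at time $mb$ applies to all shorter trajectories. In particular $T\ge m$ and $\sqrt T\ge b$. Define
\begin{equation}\label{eq:params}
\theta=\alpha\sqrt{\frac b{mT}},\qquad
\epsilon=m\theta=\alpha\sqrt{\frac{mb}T}\le\alpha,\qquad
\tau=T\theta^2=\frac{\alpha^2b}m\le\alpha^2 .
\end{equation}

Let $\nu(x)\propto\exp(\beta\sum_{uv\in E(H)}x_ux_v)$ be the ferromagnet on the expander $H$. We identify a configuration with its set $S$ of minus spins, and we call the connected components of $S$ its \emph{droplets}. Then
\[
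\nu(S)\propto\prod_{\gamma\text{ droplet of }S}w_\gamma,\qquad w_\gamma=e^{-2\beta|\partial\gamma|}.
\]
Deleting a given droplet is an injective map that divides the weight by $w_\gamma$. Together with (H1) and the bound on the number of connected sets, this gives the Peierls estimates
\begin{equation}\label{eq:peierls}
\nu(\gamma\text{ is a droplet})\le w_\gamma,\qquad
\sum_{\substack{\gamma\ni v\text{ connected}\\|\gamma|=s}}w_\gamma\le q^s\quad(s\le m/2).
\end{equation}
By spin-flip symmetry, $\nu(x_u\ne x_v)\le2\nu(x_u\ne x_v,\,|S|\le m/2)\le8q$. Hence
\begin{equation}\label{eq:order}
\E_\nu[x_ux_v]\ge1/2\qquad\text{for all }u,v .
\end{equation}

The null model is $\mu_0=\nu^{\otimes4}$ on $V=[m]\times\{1,2,3,4\}$. Put
\[
z_u=x_{u,1}-x_{u,2},\qquad z'_u=x_{u,3}-x_{u,4}.
\]
Split $[m]$ into blocks of size $b$, and let $\Pi$ be the group of permutations that preserve each block. For $\pi\in\Pi$ define
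\[
g_\pi(x)=\theta\sum_{u=1}^mz_uz'_{\pi(u)},\qquad\mu_\pi\propto\mu_0e^{g_\pi}.
\]
Note that $|g_\pi|\le4\epsilon$. Each $\mu_\pi$ is an Ising model of degree $k+2$ and width at most $\lambda_0$. All of these models are supported on one candidate graph of degree $k+2b\le D$. It consists of the four copies of $H$ and all pairs that join copies $1,2$ to copies $3,4$ within a block.

Let $\psi=x_{1,1}x_{1,3}$. Under $\mu_0$ the copies are independent and the spins have mean zero. So $\E_{\mu_0}\psi=0$, and by~\eqref{eq:order},
\[
\E_{\mu_0}[\psi g_\pi]=\theta\sum_u\E_\nu[x_1x_u]\,\E_\nu[x_1x_{\pi(u)}]\ge\epsilon/4 .
\]
Since $|e^g-1-g|\le g^2$ for $|g|\le1$, it follows that
\begin{equation}\label{eq:separation}
\E_{\mu_\pi}\psi\ge e^{-4\epsilon}(\epsilon/4-16\epsilon^2)\ge\epsilon/8\qquad\text{for every }\pi\in\Pi .
\end{equation}

\subsection{Confining the trajectory to one phase}

From now on, droplets and adjacency refer to the four disjoint copies of $H$. Let $R=\lfloor\log T/(4\log(ek))\rfloor$. Since $m\le T\le e^{cd}$, with $m$ large and $c$ small,
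\begin{equation}\label{eq:R}
R\le m/8,\qquad4R^2(ek)^R\le\sqrt T,\qquad q^{R/k}\le T^{-4}.
\end{equation}
Let $\Omega$ be the set of configurations on $V$ whose droplets all have size at most $R$. In each copy, $\nu(|S|\le m/2)\ge1/2$. By~\eqref{eq:peierls}, the part of this event that has a droplet larger than $R$ has probability at most $2mq^R$. Hence $\mu_0(\Omega)\ge3^{-4}$, and
\begin{equation}\label{eq:mass}
\mu_\pi(\Omega)\ge1/200\qquad\text{for all }\pi\in\Pi\cup\{0\}.
\end{equation}

Write $\mu_\pi^+=\mu_\pi(\cdot\mid\Omega)$. The measure $\mu_0^+$ is a product of four copies of a measure $\nu^+$. The first bound in~\eqref{eq:peierls} also holds for $\mu_0^+$, because $\Omega$ is closed under deleting droplets.

For $\pi\in\Pi\cup\{0\}$ we consider three laws for the data on $[0,T]$:
\begin{itemize}
\item $P_\pi$, the stationary Glauber dynamics for $\mu_\pi$;
\item $P_\pi^+$, the same dynamics started from $\mu_\pi^+$;
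\item $Q_\pi$, the stationary Glauber dynamics for $\mu_\pi^+$, which never leaves $\Omega$.
\end{itemize}
The last two can be coupled to agree until a clock rings at a site whose flip would leave $\Omega$. Such a flip joins at most $k$ droplets, so the current state must contain a droplet of size at least $R/k$. Under $\mu_\pi^+\le2\mu_0^+$, this has probability at most $16mq^{R/k}$. Clocks ring at total rate $4m$ and $Q_\pi$ is stationary, so
\begin{equation}\label{eq:exit}
\TV(P_\pi^+,Q_\pi)\le64m^2Tq^{R/k}\le64/T .
\end{equation}

Call $f:\Omega\to\mathbb R$ \emph{$L$-Lipschitz} if $|f(S)-f(S\setminus\gamma)|\le L|\gamma|$ for every $S\in\Omega$ and every droplet $\gamma$ of $S$. The following lemma, proved in Appendix~\ref{app:other}, contains everything else we need about the phase.

\begin{lemma}\label{lem:phase}
Let $\Sigma$ be the covariance matrix of the spins under $\nu^+$.
\begin{itemize}
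\item[(a)] If $f$ is $L$-Lipschitz, then $\Var_{\mu_0^+}f\le L^2m$.
\item[(b)] $\sum_{u'}|\Sigma_{uu'}|\le1$ for every $u$.
\item[(c)] $\Var_{\mu_0^+}f\le\sqrt T\,\mathcal E_{\mu_0^+}(f)$ for every $f$.
\end{itemize}
\end{lemma}

\subsection{Relating the second moment to an eigenvalue}

Let $L_\pi=dQ_\pi/dQ_0$, and fix $\pi,\pi'\in\Pi$. Our goal is to bound $\E_{Q_0}[L_\pi L_{\pi'}]$. Define $\mu_*\propto\mu_0^+e^{g_\pi+g_{\pi'}}$. Then $\mu_0^+/2\le\mu_*\le2\mu_0^+$, and on $\Omega$,
\begin{equation}\label{eq:initial}
\frac{\mu_\pi^+\mu_{\pi'}^+}{\mu_0^+}=B\mu_*\qquad\text{for a constant }B\le e^{16\epsilon}.
\end{equation}

Let $\theta a_v^\pi$ be the coefficient of $x_v$ in $g_\pi$. Thus
\[
a^\pi_{(u,1)}=-a^\pi_{(u,2)}=z'_{\pi(u)},\qquad a^\pi_{(u,3)}=-a^\pi_{(u,4)}=z_{\pi^{-1}(u)} .
\]
Fix $v$ and $x_{-v}$. Let $p_0,p_\pi,p_{\pi'},p_*$ be the conditional laws of $x_v$ under $\mu_0^+,\mu_\pi^+,\mu_{\pi'}^+,\mu_*$. Let $\varphi$ be the moment generating function of $p_0$, and let $\sigma_v^2\in[0,1]$ be its variance. The other three laws are exponential tilts of $p_0$. So, on the support of $p_0$,
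\begin{equation}\label{eq:step}
\frac{p_\pi p_{\pi'}}{p_0}=(1+r_v)\,p_*,\qquad
1+r_v=\frac{\varphi(\theta a_v^\pi+\theta a_v^{\pi'})}{\varphi(\theta a_v^\pi)\,\varphi(\theta a_v^{\pi'})}.
\end{equation}
The third derivative of $\log\varphi$ is bounded by an absolute constant. Taylor's theorem therefore gives $r_v=\theta^2\sigma_v^2a_v^\pi a_v^{\pi'}+O(\theta^3)$. In particular $r_v\ge-1/2$, and
\begin{equation}\label{eq:F}
\sum_vr_v\le\theta^2F+Cm\theta^3,\qquad\text{where }F=\sum_{v\in V}\sigma_v^2a_v^\pi a_v^{\pi'} .
\end{equation}

The clocks have the same law in all models. By~\eqref{eq:initial} and~\eqref{eq:step}, $\E_{Q_0}[L_\pi L_{\pi'}]$ equals $B$ times the expected product of the factors $1+r_v$ over all updates of the stationary dynamics for $\mu_*$. Summing over the Poisson number of updates yields
\[
\E_{Q_0}[L_\pi L_{\pi'}]=B\,\ip1{e^{T\mathcal A}1}_{L^2(\mu_*)},\qquad
\mathcal A=\sum_{v\in V}\big((1+r_v)\E_v-I\big),
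\]
where $\E_v$ is taken under $\mu_*$. Since $r_v$ depends only on $x_{-v}$, multiplication by $r_v$ commutes with $\E_v$. Hence $\mathcal A$ is self-adjoint. If $\Lambda$ is its largest eigenvalue, then
\begin{equation}\label{eq:FK}
\E_{Q_0}[L_\pi L_{\pi'}]\le\exp(16\epsilon+T\Lambda).
\end{equation}

\subsection{Exploiting relaxation within the phase}

We first check that $F$ is $C$-Lipschitz. The variance $\sigma_v^2$ is determined by the spins adjacent to $v$ and by whether setting $x_v=-1$ gives a configuration in $\Omega$. Both depend only on the droplets that contain $v$ or are adjacent to $v$. So deleting a droplet $\gamma$ changes $\sigma_v^2$ for at most $(k+1)|\gamma|$ sites. It changes $a_v^\pi a_v^{\pi'}$ for at most $4|\gamma|$ sites. Each summand of $F$ is at most $4$ in absolute value, which proves the claim and also gives $|F|\le16m$. Lemma~\ref{lem:phase} and (F1) now imply
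\begin{equation}\label{eq:star}
\Var_{\mu_*}F\le Cm,\qquad\mathcal E_{\mu_*}(f)\ge\frac{\Var_{\mu_*}f}{4\sqrt T}.
\end{equation}

Let $\E_{\mu_*}f^2=1$. Using $(\E_vf)^2=\E_vf^2-\Var_vf$ and then~\eqref{eq:F},
\[
\ip f{\mathcal Af}
=\sum_v\E_{\mu_*}[r_vf^2]-\sum_v\E_{\mu_*}[(1+r_v)\Var_vf]
\le Cm\theta^3+\theta^2\E_{\mu_*}[Ff^2]-\tfrac12\mathcal E_{\mu_*}(f).
\]
Put $s^2=\Var_{\mu_*}f$. Centering both $F$ and $f$, and using $|\E_{\mu_*}f|\le1$, gives
\[
\E_{\mu_*}[Ff^2]\le\E_{\mu_*}F+2s\sqrt{\Var_{\mu_*}F}+32ms^2 .
\]
By~\eqref{eq:params}, $32m\theta^2=32\alpha^2b/T\le1/(16\sqrt T)$. Together with~\eqref{eq:star}, this shows that
\begin{align*}
\Lambda&\le Cm\theta^3+\theta^2\E_{\mu_*}F+\sup_{s\ge0}\Big(C\theta^2\sqrt m\,s-\frac{s^2}{16\sqrt T}\Big)\\
&\le Cm\theta^3+\theta^2\E_{\mu_*}F+Cm\theta^4\sqrt T .
\end{align*}

It remains to replace $\mu_*$ by $\mu_0^+$. The function $g=g_\pi+g_{\pi'}$ is $8\theta$-Lipschitz and bounded by $8\epsilon$, so $e^g$ is $C\theta$-Lipschitz. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:phase}(a),
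\[
\E_{\mu_*}F-\E_{\mu_0^+}F=\frac{\Cov_{\mu_0^+}(F,e^g)}{\E_{\mu_0^+}e^g}\le C\sqrt m\cdot\theta\sqrt m=C\epsilon .
\]
Finally, $Tm\theta^3=\tau\epsilon\le\alpha^3$ and $Tm\theta^4\sqrt T=\alpha^4b^2/(m\sqrt T)\le\alpha^4$. Substituting into~\eqref{eq:FK}, we obtain
\begin{equation}\label{eq:pair}
\E_{Q_0}[L_\pi L_{\pi'}]\le\exp\big(C\alpha+\tau\,\E_{\mu_0^+}F\big).
\end{equation}

\subsection{Averaging over the matchings}

Under $\mu_0^+$ the four copies are independent and identically distributed. The means therefore cancel in $z$ and $z'$, and
\[
\E_{\mu_0^+}[z_uz_{u'}]=\E_{\mu_0^+}[z'_uz'_{u'}]=2\Sigma_{uu'}.
\]
The factor $\sigma_v^2$ depends only on the copy that contains $v$, so it is independent of $a_v^\pi a_v^{\pi'}$. With $A(\omega)=\sum_u|\Sigma_{u,\omega(u)}|$ for $\omega\in\Pi$, we get
\[
\E_{\mu_0^+}F\le4A(\pi'\pi^{-1})+4A(\pi'^{-1}\pi).
\]

Let $\bar Q$ be the average of $Q_\pi$ over $\Pi$. If $\pi,\pi'$ are independent and uniform, then each of the two permutations in the last display is uniform. By~\eqref{eq:pair} and the Cauchy--Schwarz inequality,
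\[
1+\chi^2(\bar Q\,\|\,Q_0)=\E_{\pi,\pi'}\E_{Q_0}[L_\pi L_{\pi'}]\le e^{C\alpha}\,\E_\omega e^{8\tau A(\omega)},
\]
where $\omega$ is uniform on $\Pi$. The probability that $\omega$ takes prescribed values at $j$ given points is at most $(e/b)^j$, since $b(b-1)\cdots(b-i+1)\ge(b/e)^i$ for $i\le b$. Expanding the product below and applying Lemma~\ref{lem:phase}(b),
\[
\E_\omega e^{8\tau A(\omega)}
\le\E_\omega\prod_u\big(1+16\tau|\Sigma_{u,\omega(u)}|\big)
\le\prod_u\Big(1+\frac{16e\tau}b\sum_{u'}|\Sigma_{uu'}|\Big)
\le e^{16e\alpha^2}.
\]
Thus $\chi^2(\bar Q\,\|\,Q_0)\le e^{C\alpha}-1$. For small $\alpha$ we conclude that
\begin{equation}\label{eq:close}
\TV(\bar Q,Q_0)\le1/4 .
\end{equation}

\subsection{Completing the proof}

Let $\bar P$ and $\bar P^+$ be the averages of $P_\pi$ and $P_\pi^+$ over $\Pi$. By~\eqref{eq:exit} and~\eqref{eq:close}, $\TV(\bar P^+,P_0^+)\le1/2$. By~\eqref{eq:mass}, $P_0\ge P_0^+/200$ and $\bar P\ge\bar P^+/200$. Hence $\int\min(dP_0,d\bar P)\ge1/400$. So every test between $P_0$ and $\bar P$, with equal prior probabilities, errs with probability at least $1/800$.

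Now place $2000$ disjoint copies of the construction on $8000m\le d$ sites, and leave the other sites isolated. Let $G$ be the union of their candidate graphs. Independently for each copy, use $\mu_0$ with probability $1/2$, and otherwise use $\mu_\pi$ with $\pi$ uniform. The copies evolve independently, so the posterior law of these $2000$ binary choices is a product. The probability of guessing all of them correctly is therefore at most $(1-1/800)^{2000}<0.1$.

By~\eqref{eq:separation}, whenever $\|\hat\Gamma-\Gamma_J\|_{\max}<\epsilon/16$, thresholding the estimate of $\E\psi$ in each copy at $\epsilon/16$ recovers all the choices. So for some $J$ in the support of the prior, $\|\hat\Gamma-\Gamma_J\|_{\max}\ge\epsilon/16$ with probability at least $0.9$. Since $\epsilon\asymp\sqrt{dD/T}$, this proves the first claim. The second follows because the pairwise correlations of $\hat\mu$ and $\mu_J$ differ by at most $2\TV(\hat\mu,\mu_J)$. \qed

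\begin{thebibliography}{99}\small
\bibitem{ABDL} L.~Addario-Berry, N.~Broutin, L.~Devroye and G.~Lugosi. On combinatorial testing problems. \emph{Annals of Statistics}, 2010.
\bibitem{BCKL} C.~Borgs, J.~Chayes, J.~Kahn and L.~Lov\'asz. Left and right convergence of graphs with bounded degree. \emph{Random Structures \& Algorithms}, 2013.
\bibitem{BGS} G.~Bresler, D.~Gamarnik and D.~Shah. Learning graphical models from the Glauber dynamics. \emph{IEEE Transactions on Information Theory}, 2018.
\bibitem{CGGPSV} Z.~Chen, A.~Galanis, L.~A.~Goldberg, W.~Perkins, J.~Stewart and E.~Vigoda. Fast algorithms at low temperatures via Markov chains. \emph{Random Structures \& Algorithms}, 2021.
\bibitem{CCT} O.~Collier, L.~Comminges and A.~B.~Tsybakov. Minimax estimation of linear and quadratic functionals on sparsity classes. \emph{Annals of Statistics}, 2017.
\bibitem{DKY} C.~Daskalakis, V.~Kandiros and R.~Yao. Estimating Ising models in total variation distance. arXiv:2511.21008, 2025.
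\bibitem{DMST} Y.~Deshpande, L.~Mackey, V.~Syrgkanis and M.~Taddy. Accurate inference for adaptive linear models. \emph{ICML}, 2018.
\bibitem{DMR} L.~Devroye, A.~Mehrabian and T.~Reddad. The minimax learning rates of normal and Ising undirected graphical models. \emph{Electronic Journal of Statistics}, 2020.
\bibitem{DLVM} A.~Dutt, A.~Y.~Lokhov, M.~Vuffray and S.~Misra. Exponential reduction in sample complexity with learning of Ising model dynamics. \emph{ICML}, 2021.
\bibitem{FFG} R.~Fern\'andez, P.~A.~Ferrari and N.~L.~Garcia. Loss network representation of Peierls contours. \emph{Annals of Probability}, 2001.
\bibitem{Friedman} J.~Friedman. A proof of Alon's second eigenvalue conjecture and related problems. \emph{Memoirs of the AMS}, 2008.
\bibitem{GMM1} J.~Gaitonde, A.~Moitra and E.~Mossel. Bypassing the noisy parity barrier: learning higher-order Markov random fields from dynamics. \emph{STOC}, 2025.
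\bibitem{GMM2} J.~Gaitonde, A.~Moitra and E.~Mossel. Better models and algorithms for learning Ising models from dynamics. Preprint, 2025.
\bibitem{GM} J.~Gaitonde and E.~Mossel. A unified approach to learning Ising models: beyond independence and bounded width. \emph{STOC}, 2024.
\bibitem{HRW} E.~C.~Hall, G.~Raskutti and R.~Willett. Inference of high-dimensional autoregressive generalized linear models. arXiv:1605.02693, 2016.
\bibitem{JLMV} A.~Jayakumar, A.~Y.~Lokhov, S.~Misra and M.~Vuffray. Discrete distributions are learnable from metastable samples. Preprint, 2024.
\bibitem{Lezaud} P.~Lezaud. Chernoff and Berry--Ess\'een inequalities for Markov processes. \emph{ESAIM: Probability and Statistics}, 2001.
\bibitem{SWMM} E.~Shen, T.~Wu, M.~Majid and A.~Moitra. Learning Gaussian graphical models from a Glauber trajectory without mixing. arXiv:2606.31230, 2026.
\bibitem{TD} V.~Tirukkonda and G.~Dasarathy. Mixing-free and signal-optimal learning of Gaussian graphical models from Glauber dynamics. arXiv:2607.18559, 2026.
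\bibitem{ZR} H.~H.~Zhou and G.~Raskutti. Non-parametric sparse additive auto-regressive network models. arXiv:1801.07644, 2018.
\end{thebibliography}

\section{Appendix}

We prove Theorem~\ref{thm:upper}, then the corollaries, and then the supporting lemmas.

\subsection{Proof of Theorem~\ref{thm:upper}}

Here constants may depend on $\Delta$ and $\lambda$. We may assume $N\ge C_0dD$, since otherwise the bound is trivial. Put $\delta=\sqrt{dD/N}\le1$. We extend the trajectory to all times and analyze the estimator built from the first $2N$ updates of every site. It coincides with the actual estimator except with probability at most $de^{-T/8}\le1/N$.

For a fixed site $i$, let $\mathcal F_t$ be the history of the whole system up to and including the $t$-th update of $i$, with $\mathcal F_0$ generated by the initial state. We need three lemmas, which are proved in Appendix~\ref{app:other}. The first takes the place of a mixing assumption.

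\begin{lemma}\label{lem:smallball}
There is $\kappa=\kappa(\Delta,\lambda)\in(0,1)$ such that, for every $i$, every $t\ge1$ and every $\mathcal F_{t-1}$-measurable vector $a$,
\[
\PP\big(|\ip a{Z_t}|\ge\kappa\|a\|\ \big|\ \mathcal F_{t-1}\big)\ge\kappa .
\]
\end{lemma}

\begin{lemma}\label{lem:pilot}
If $N\ge C_0d$, then $\max_i\|\tilde J_i-J_i\|_1\le C\ell$ with probability at least $1-1/N$.
\end{lemma}

\begin{lemma}\label{lem:weights}
Let $N\ge C_0dD$. For every site and every vector $y$, the bound $\sum_t\ip y{W_t}^2\le8K\|y\|^2/N$ holds surely. With probability at least $1-1/N$, the final matrix $M_{\rm end}$ in~\eqref{eq:weights} satisfies $\|M_{\rm end}\|\le2/\sqrt N$ at every site.
\end{lemma}

Fix a site $i$ and put $h_t=\ip{J_i}{Z_t}$. Since $|h_t|,|\tilde h_t|\le\lambda$, Taylor's theorem gives
\[
\cosh^2(\tilde h_t)(Y_t-\tanh\tilde h_t)=\ip{J_i-\tilde J_i}{Z_t}+\xi_t+\zeta_t,
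\]
where $\xi_t=\cosh^2(\tilde h_t)(Y_t-\tanh h_t)$ and $|\zeta_t|\le C\|\tilde J_i-J_i\|_1^2$. By~\eqref{eq:weights}, $\sum_tW_tZ_t^\top=I-M_{\rm end}$. Hence~\eqref{eq:onestep} becomes
\begin{equation}\label{eq:decomp}
\bar J_i-J_i=\sum_tW_t\xi_t+\Big(M_{\rm end}(\tilde J_i-J_i)+\sum_tW_t\zeta_t\Big).
\end{equation}
For a fixed $x\in\{\pm1\}^d$, the error in the exponent of~\eqref{eq:ising} is
\[
g(x)=\tfrac12x^\top(\hat J-J)x=\tfrac12\sum_ix_i\ip{x_{G(i)}}{\bar J_i-J_i}.
\]
Write $g=g_1+g_2$ according to the two terms of~\eqref{eq:decomp}.

\medskip
\noindent{\bf The noise term.} We have $g_1(x)=\frac12\sum_{i,t}x_i\ip{x_{G(i)}}{W_{i,t}}\xi_{i,t}$. Order the updates of all sites chronologically. The weight $W_{i,t}$ and the value $\tilde h_{i,t}$ are determined before $Y_{i,t}$ is drawn. Given everything before that draw, $\xi_{i,t}$ has mean zero and is bounded by $2\cosh^2\lambda$. So $g_1(x)$ is the terminal value of a single martingale that runs over all sites. By Lemma~\ref{lem:weights}, the sum of its squared coefficients is surely at most $2K\delta^2$. Hoeffding's lemma, applied to the exponential supermartingale, gives
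\begin{equation}\label{eq:subg}
\E e^{sg_1(x)}\le e^{Cs^2\delta^2}\qquad\text{for all }s\in\mathbb R\text{ and all }x .
\end{equation}

\noindent{\bf The remainder.} Let $\mathcal G$ be the intersection of the events in Lemmas~\ref{lem:pilot} and~\ref{lem:weights}. On $\mathcal G$, the Cauchy--Schwarz inequality gives, for all $x$,
\[
|g_2(x)|\le Cd\Big(\sqrt D\,\frac{\ell}{\sqrt N}+\sqrt{\frac DN}\,\sqrt{N\ell^4}\Big)
\le Cd\sqrt D\,\ell^2=C\delta\sqrt{\frac{d\log^2N}N}\le C\delta .
\]
The last step uses $T\ge d\log^2d$.

\medskip
\noindent{\bf Conclusion.} Since $\mu_{\hat J}\propto\mu_Je^g$, the triangle inequality shows that
\[
\TV(\mu_{\hat J},\mu_J)\le\sum_x\mu_J(x)\,|e^{g(x)}-1| .
\]
By~\eqref{eq:subg} and the bound on $g_2$, we have $\E[\,|g(x)|e^{|g(x)|}\mathbf 1_{\mathcal G}]\le C\delta$ for each $x$. Averaging over $x\sim\mu_J$ gives $\E\,\TV(\mu_{\hat J},\mu_J)\le C\delta+3/N\le C\delta$. \qed

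\subsection{Proofs for Subsection~\ref{sec:examples}}

For Corollary~\ref{cor:unknown}, apply both theorems with $D=d-1$. The class for the complete graph contains the class in Theorem~\ref{thm:lower}, and the upper bound is trivial when $T<d\log^2d\le d^2$. Corollary~\ref{cor:known} is Theorem~\ref{thm:upper} with $D\le\Delta$.

For Corollary~\ref{cor:weak}, we may assume $N\ge C_0d$. Compute only the pilots~\eqref{eq:pilot}, and let $\check J_{ij}=\check J_{ji}$ be whichever of $\tilde J_{ij},\tilde J_{ji}$ is smaller in absolute value. Then $\check J$ has width at most $\lambda$. On the event of Lemma~\ref{lem:pilot}, $\|\check J_i-J_i\|_1\le C\ell$. Indeed, each of the at most $\Delta$ entries on the support of $J_i$ has error at most $C\ell$, and off the support $|\check J_{ij}|\le|\tilde J_{ij}|$.

Let $\mu_s=\mu_{J+s(\check J-J)}$ for $s\in[0,1]$, and let $g(x)=\frac12x^\top(\check J-J)x$. Flipping spin $j$ changes the conditional law at $i$, in total variation, by at most the absolute value of their coupling. So the optimal coupling of single updates contracts the Hamming distance at rate $1-\lambda$. By (F2),
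\[
\Var_{\mu_s}g\le(1-\lambda)^{-1}\mathcal E_{\mu_s}(g)\le Cd\ell^2 .
\]
Since $\frac d{ds}\mu_s(A)=\Cov_{\mu_s}(\mathbf 1_A,g)$ for every event $A$, we get $\TV(\mu_{\check J},\mu_J)\le C\sqrt d\,\ell$. The exceptional events have total probability at most $2/N$. \qed

\subsection{Other proofs}\label{app:other}

\begin{proof}[\bf Proof of Lemma~\ref{lem:phase}]
We use the polymer dynamics of~\cite{FFG,CGGPSV}. A \emph{polymer} is a connected subset of $V$ of size at most $R$. Two polymers are \emph{incompatible} if they intersect or are joined by an edge. Through their droplets, the configurations in $\Omega$ correspond to the families of pairwise compatible polymers. By~\eqref{eq:peierls},
\begin{equation}\label{eq:sum}
\sum_{\gamma\ni v}w_\gamma|\gamma|\le\sum_{s\ge1}sq^s\le2q\qquad\text{for every }v .
\end{equation}
Let each droplet be deleted at rate $1$, and let each polymer $\gamma$ that is compatible with all current droplets be added at rate $w_\gamma$. This chain is reversible for $\mu_0^+$. Denote its semigroup by $\mathcal S_t$. Its Dirichlet form is
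\[
\mathcal D(f,h)=\sum_{S\in\Omega}\mu_0^+(S)\sum_{\gamma\text{ droplet of }S}\big(f(S)-f(S\setminus\gamma)\big)\big(h(S)-h(S\setminus\gamma)\big).
\]

Let $\rho(S,S')$ be the total size of the polymers that are droplets of exactly one of $S,S'$. One can pass from $S$ to $S'$ by first deleting and then adding these polymers. So being $L$-Lipschitz is the same as being $L$-Lipschitz for $\rho$.

Couple two copies of the chain by giving them the same addition and deletion clocks for each polymer. Deletions decrease $\rho$ at rate $\rho$. The addition of $\gamma'$ increases $\rho$ by at most $|\gamma'|$, and only if $\gamma'$ is incompatible with a droplet $\gamma$ that is present in exactly one copy. Such a $\gamma'$ contains one of the at most $(k+1)|\gamma|$ vertices in or adjacent to $\gamma$. By~\eqref{eq:sum}, the drift of $\rho$ is at most $-\rho+2q(k+1)\rho\le-\rho/2$. By (F2), $\mathcal S_t$ multiplies Lipschitz constants by at most $e^{-t/2}$, and
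\begin{equation}\label{eq:polygap}
\Var_{\mu_0^+}f\le2\mathcal D(f,f).
\end{equation}

(a) A polymer $\gamma$ is a droplet with probability at most $w_\gamma$. So~\eqref{eq:sum} and~\eqref{eq:polygap} give
\[
\Var_{\mu_0^+}f\le2L^2\sum_\gamma w_\gamma|\gamma|^2\le2L^2\cdot4m\cdot2q\le L^2m .
\]

(b) Work in the first copy, and let $h=\sum_{u'}\operatorname{sign}(\Sigma_{uu'})x_{u'}$, which is $2$-Lipschitz. Then
\[
\sum_{u'}|\Sigma_{uu'}|=\Cov(x_u,h)=\int_0^\infty\mathcal D(x_u,\mathcal S_th)\,dt
\le\int_0^\infty\sum_{\gamma\ni u}w_\gamma\cdot2\cdot2e^{-t/2}|\gamma|\,dt\le16q\le1 .
\]

(c) By (H2), each polymer $\gamma$ can be emptied one vertex at a time, in an order that depends only on $\gamma$, so that each removed vertex has at most $k/4$ neighbors in what remains of $\gamma$. If $\gamma$ is a droplet of $S$, this gives a path in $\Omega$ from $S$ to $S\setminus\gamma$ with at most $R$ steps. The edge boundary shrinks at each step. So every step $U\to U\setminus\{v\}$ of the path satisfies $\mu_0^+(U)\ge\mu_0^+(S)$ and has Glauber rate at least $1/2$. In particular, this step contributes at least $\frac12\mu_0^+(U)(f(U)-f(U\setminus\{v\}))^2$ to $\mathcal E_{\mu_0^+}(f)$.

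A given step is used by at most $R(ek)^R$ pairs $(S,\gamma)$, because $\gamma\ni v$ and $S=U\cup\gamma$. The Cauchy--Schwarz inequality along each path now gives $\mathcal D(f,f)\le2R^2(ek)^R\mathcal E_{\mu_0^+}(f)$. The claim follows from~\eqref{eq:polygap} and~\eqref{eq:R}.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:smallball}]
Condition on $\mathcal F_{t-1}$ and assume $\|a\|=1$. Consider the open time interval between updates $t-1$ and $t$ of site $i$, starting from time $0$ if $t=1$. For $j\in G(i)$, let $B_j$ consist of $j$ and its at most $\Delta$ neighbors in the support of $J$. Call $j$ \emph{fresh} if some site of $B_j$ is updated in the interval and the last such update is at $j$.

Site $j$ is fresh if the next two rings among the clocks of $B_j\cup\{i\}$ are those of $j$ and then $i$. This has probability at least $p=(\Delta+2)^{-2}$. The sum $\sum_{j\text{ fresh}}a_j^2$ lies in $[0,1]$ and has mean at least $p$. So it is at least $p/2$ with probability at least $p/2$.

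Condition further on all clock rings in the interval, and on all outcomes except the last outcome at each fresh site. No later update in the interval depends on these last outcomes. They are therefore conditionally independent, each with variance at least $\cosh^{-2}\lambda$. Thus $U=\ip a{Z_t}$ is a constant plus $\sum_{j\text{ fresh}}a_j\chi_j$, where the $\chi_j$ are independent and centered, $|\chi_j|\le2$ and $\E\chi_j^2\ge\cosh^{-2}\lambda$. Since $\E\chi_j^4\le4\cosh^2\lambda\,(\E\chi_j^2)^2$, expanding the fourth power gives $\E U^4\le C(\lambda)(\E U^2)^2$. On the event of the previous paragraph, $\E U^2\ge p/(2\cosh^2\lambda)$. The Paley--Zygmund inequality applied to $U^2$ completes the proof.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:pilot}]
Let $\hat A=N^{-1}\sum_{t\le N}Z_tZ_t^\top$ and $\bar A=N^{-1}\sum_{t\le N}\E[Z_tZ_t^\top\mid\mathcal F_{t-1}]$. Lemma~\ref{lem:smallball} gives $\bar A\succeq\kappa^3I$. Each entry of $\hat A-\bar A$, and each entry of $N^{-1}\sum_{t\le N}Z_t(Y_t-\tanh\ip{J_i}{Z_t})$, is an average of martingale differences bounded by $2$. By Azuma's inequality, it exceeds $8\ell$ in absolute value with probability at most $2N^{-8}$. There are at most $2d^3$ such entries over all sites. So with probability at least $1-1/N$, all of them are at most $8\ell$ in absolute value. We work on this event.

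Let $v=\tilde J_i-J_i$, and let $S$ be the support of $J_i$. On $[-\lambda,\lambda]$, the second derivative of $\log\cosh$ is at least $\cosh^{-2}\lambda$. Comparing the values of~\eqref{eq:pilot} at $\tilde J_i$ and $J_i$ gives
\[
0\le\frac{v^\top\hat Av}{2\cosh^2\lambda}\le24\ell\|v_S\|_1-8\ell\|v_{S^c}\|_1+\ell^2 .
\]
If $\|v_S\|_1\le\ell$, this yields $\|v\|_1\le5\ell$. Otherwise it yields $\|v\|_1\le5\|v_S\|_1\le5\sqrt\Delta\|v\|$. For $C_0$ large, we then have
\[
v^\top\hat Av\ge\kappa^3\|v\|^2-8\ell\|v\|_1^2\ge\kappa^3\|v\|^2/2 .
\]
The two displays give $\|v\|^2\le C\ell\|v\|$, and hence $\|v\|_1\le C\ell$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:weights}]
Since $N\ge C_0D^2$, we have $n_p\ge\sqrt N/2\ge KD$, so $\eta_t\|Z_t\|^2\le1$. Any sequence with $a_t=(I-\eta_tZ_tZ_t^\top)a_{t-1}$ therefore satisfies
\begin{equation}\label{eq:energy}
\|a_t\|^2\le\|a_{t-1}\|^2-\eta_t\ip{a_{t-1}}{Z_t}^2 .
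\end{equation}
Apply this to $a_t=M_t^\top y$, for which $\ip y{W_t}=\eta_t\ip{a_{t-1}}{Z_t}$. If epoch $p$ has a nonzero step size, then $\|M\|\le2^{-(p-1)}$ at its start. Telescoping~\eqref{eq:energy} within each epoch gives
\[
\sum_t\ip y{W_t}^2\le\sum_{p=1}^P\frac K{n_p}\,4^{-(p-1)}\|y\|^2\le\frac{8K}N\|y\|^2 .
\]

For the second claim, fix an epoch $p$. Run the recursion through this epoch with step size $K/n_p$, starting from a fixed unit vector. By Lemma~\ref{lem:smallball} and the Chernoff bound, with probability at least $1-e^{-\kappa n_p/8}$ there are at least $\kappa n_p/2$ steps with $|\ip{a_{t-1}}{Z_t}|\ge\kappa\|a_{t-1}\|$. In that case~\eqref{eq:energy} bounds the final squared norm by $e^{-K\kappa^3/2}=e^{-3}<1/16$.

Take a union bound over a $\frac12$-net of the unit sphere, of size at most $5^D$. If the bound holds for all points of the net, then the product of the matrices $I-(K/n_p)Z_tZ_t^\top$ over the epoch has operator norm at most $1/2$. The probability that this fails for some site and epoch is at most $dP\,5^De^{-\kappa\sqrt N/16}$. This is at most $1/N$ for $C_0$ large, because $d\le N$ and $D\le\sqrt{N/C_0}$. Outside this event no step size is replaced by zero, and $\|M_{\rm end}\|\le2^{-P}\le2/\sqrt N$.
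\end{proof}

\end{document}
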